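# A Tight Threshold for Recovering Beliefs from Nearly Rational Play

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To predict an agent we need to know what she believes about the world, about the beliefs of others, and so on. All we see is her play, and neither she nor the agents she imagines optimize perfectly. This paper determines how rational agents must be for their play to reveal their beliefs. Beliefs are given by an unknown, possibly cyclic, Network of Influence Diagrams with $n$ blocks, with fixed finite sets of agents and states and with self-modeling that terminates. They do not depend on the game, which an observer chooses, with utilities in $[0,1]$. We construct one game in which a single $\varepsilon$-equilibrium action determines the agent's whole belief hierarchy to accuracy $\delta$, uniformly over all orders, for $\varepsilon$ of order $\delta^2/\log(n/\delta)$. For $n^{-1/2}\le\delta\le 1/4$ this is optimal up to a constant factor, even if the observer may use every game. Our game is very large. When $\varepsilon$ is polynomially small, a random game of polynomial size suffices and a model can be computed in polynomial time, even if play is only $\varepsilon$-rationalizable. For rationalizable play, a polynomially small $\varepsilon$ is necessary.

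**Categories and Subject Descriptors:** I.2 [Computing Methodologies]: Artificial Intelligence

**General Terms:** Theory

**Keywords:** Opponent modeling, Belief hierarchies, Bounded rationality

## 1. INTRODUCTION

An unexpected move has two explanations. The agent may hold unexpected beliefs, or she may have made a mistake. The same ambiguity arises inside her reasoning: she allows for the mistakes of her opponents, who allow for hers. One might expect these errors to pile up until her deeper beliefs leave no reliable trace in her play.

The *Networks of Influence Diagrams* (NIDs) of Gal and Pfeffer [10] are a natural setting for this question. They describe finitely many mental models, called blocks, that may conflict and may refer to each other in cycles. They also distinguish what an agent should play from what she does play. Gal and Pfeffer close by calling for a general method of learning such models. In this paper, we study the learning of the belief structure. An observer knows a bound $n$ on the number of blocks, chooses a game with utilities in $[0,1]$, and watches one agent. The numbers of agents and states are fixed, beliefs do not depend on the game, and self-modeling terminates. Every agent, real or imagined, may fall short of a best response by $\varepsilon$. Sections 2 and 3 give the definitions.

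We obtain three results. First, the errors need not pile up. In Section 4 we give a game in which one action, from any approximate equilibrium, determines beliefs of all orders to accuracy $\delta$. It tolerates $\varepsilon$ of order $\delta^2/\log(n/\delta)$, together with arbitrary blunders that have probability of order $\delta$. Section 5 proves a matching limit on $\varepsilon$ for $n^{-1/2}\le\delta\le1/4$. The obstacle there arises at a single order of belief, so depth and cycles cost only a constant factor.

Second, learning can be efficient when $\varepsilon$ is polynomially small. Section 6 gives a random game of polynomial size and a polynomial-time procedure that, with high probability, turns one action into a NID. That NID predicts the agent's approximately rationalizable play in every other game.

Third, the logarithmic threshold depends on equilibrium. In Section 7 we construct two very different hierarchies that share an $O(n^{-1/3})$-rationalizable action in every game. If we read $1/\varepsilon$ as the stakes that the observer must offer, then at fixed accuracy the required stakes are logarithmic in $n$ under equilibrium and polynomial in $n$ under rationalizability.

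### 1.1 Eliciting Belief Hierarchies

Gal and Pfeffer fitted the parameters of given NIDs to play in rock-paper-scissors [11]. In game theory, it is known that different hierarchies can be separated by some game [1, 2, 7]. The usual method scores reports of successive orders of belief [3, 7]. It recovers a fixed number of orders, and the tolerated error shrinks as that number grows. Yet no fixed number of orders determines play in all games [16]. Gossner and Veiel [12] describe the part of a hierarchy that matters in one given game.

The closest work is that of Chen, Di Tillio, Faingold and Xiong [5, 6]. They introduce a distance that is uniform over orders, and relate it to differences between sets of rationalizable actions. We use a version of their distance. However, two sets can differ and still overlap, and an observer who sees only the action played needs them to be disjoint. Our results concern this stronger requirement.

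## 2. NIDS AND BELIEFS

Fix $m\ge2$ agents and a finite set of states $\Omega\supseteq\{0,1\}$. Constants, and the degrees of polynomials, may depend on $m$ and $|\Omega|$.

A NID consists of blocks. In each block, each agent $\alpha$ has one decision $D_\alpha$. It has no informational parents, since we represent private information by the block that the agent uses. The variable $\mathrm{Mod}[\alpha,D_\beta]$ names the block that, according to $\alpha$, agent $\beta$ uses for her decision. Each block specifies a joint distribution of the state and its Mod variables. We assume that no decision influences these variables. The graph of blocks may be cyclic, and there need not be a common prior.

A *game* gives each agent a finite set $A_\alpha$ of actions and a utility $U_\alpha:\Omega\times\prod_\beta A_\beta\to[0,1]$. The same game is installed in all blocks, so disagreement about payoffs is expressed as disagreement about the state.

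To illustrate, take the two baseball managers of [10], and let the state say whether a runner is fast. Manager $A$ uses a block in which the runner is probably slow. She models manager $B$ by a block in which he is fast, and in which $B$ models her by the first block. A scout who knows none of this may offer the managers wagers on the runner's speed and on each other's choices. The scout wants to reconstruct both blocks from the choice of $A$.

### 2.1 Self-Modeling

Let $\mu_\alpha(K,L)$ be the probability in block $K$ that $\mathrm{Mod}[\alpha,D_\alpha]=L$. In [10], the actually-played strategies $\Phi$ and the best-response strategies $\Theta$ satisfy

$$\Phi_\alpha^K=\mu_\alpha(K,K)\,\Theta_\alpha^K+\sum_{L\ne K}\mu_\alpha(K,L)\,\Phi_\alpha^L .$$

This describes a walk that moves according to $\mu_\alpha$ and stops when a block selects itself. We allow self loops, but assume throughout that the walk stops with probability one. Otherwise some play would be unrelated to any utility. If $\pi_\alpha(K,L)$ is the probability that the walk from $K$ stops at $L$, then $\Phi^K_\alpha=\sum_L\pi_\alpha(K,L)\Theta^L_\alpha$.

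A *type* is a pair $t=(K,\alpha)$, and we write $\Theta_t$ for $\Theta^K_\alpha$. A *profile* for $\alpha$ is a pair $j=(\omega,s)$, where $\omega$ is a state and $s$ lists a type $s_\beta$ for every $\beta\neq\alpha$. The *belief* $p_t$ is the following distribution on profiles: draw the state and $\alpha$'s Mod variables in $K$, and then run each opponent's walk independently from the block named for her. With at most $n$ blocks, the number of profiles is at most

$$Q=|\Omega|\,n^{m-1}.$$

An agent in the real-world block thus draws a type and plays that type's strategy. Our goal is to recover the type she drew. Independent observations give independent samples from her mixture of types.

### 2.2 Close Beliefs

Consider two NIDs, possibly equal, and a relation $R$ between their types. Profiles $(\omega,s)$ and $(\omega',s')$ *match under $R$* if $\omega=\omega'$ and $(s_\beta,s'_\beta)\in R$ for all $\beta$. Given $\delta$, let $R^+$ consist of the pairs $(t,t')$ of types of the same agent such that, in some coupling of $p_t$ and $p_{t'}$, the profiles match under $R$ with probability at least $1-\delta$.

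Let $R_0$ contain all pairs of types of the same agent, and put $R_{k+1}=R_k^+$. These relations decrease to the largest $R$ with $R\subseteq R^+$. Pairs in this limit are *$\delta$-close*, and the other pairs in $R_0$ are *$\delta$-far*. If both NIDs have at most $n$ blocks, the limit equals $R_{mn^2}$.

Closeness demands the same accuracy at every order. It is a form of the uniform weak distance [5], and of approximate bisimilarity [8, 9].

## 3. NEARLY RATIONAL PLAY

The *regret* of an action is the amount by which its expected utility falls short of the best available. An *$\varepsilon$-best response* has regret at most $\varepsilon$. Given strategies $(\Theta_t)$, an action is *good for $t$* if it is an $\varepsilon$-best response when the profile is drawn from $p_t$ and each opponent independently plays $\Theta_{s_\beta}$.

The strategies form an *$(\varepsilon,\rho)$-equilibrium* if every $\Theta_t$ gives probability at least $1-\rho$ to actions that are good for $t$. The case $\varepsilon=\rho=0$ is the equilibrium of [10], and exists here by Nash's theorem. By Markov's inequality, the definition covers all strategies in which every type has expected regret at most $\varepsilon\rho$.

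We also use a weaker notion [7]. A *conjecture* of $t$ is a joint distribution of a profile and the opponents' actions, in which the profile has distribution $p_t$. Sets of actions $(B_t)$ are *$\varepsilon$-closed* if each action in each $B_t$ is an $\varepsilon$-best response to a conjecture of $t$ in which every opponent plays within $B_{s_\beta}$. An action is *$\varepsilon$-rationalizable* for $t$ if it lies in $B_t$ for some $\varepsilon$-closed family.

Changing the distribution of the state and the opponents' actions by $\theta$ in total variation changes regret by at most $2\theta$. In particular, replacing blunders by good actions shows that the good actions of an $(\varepsilon,\rho)$-equilibrium are $(\varepsilon+2m\rho)$-rationalizable. The next fact, essentially from [5], explains why closeness is the right goal.

**PROPOSITION 1.** *If $t$ and $t'$ are $\delta$-close, then in every game each $\varepsilon$-rationalizable action of one is $(\varepsilon+2\delta)$-rationalizable for the other.*

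*Proof.* Give each type of the second NID its own $0$-rationalizable actions, together with the $\varepsilon$-rationalizable actions of all types in the first NID that are close to it. To justify an action of the latter kind, join its original conjecture to the coupling of the two beliefs. Keep the opponents' actions when the profiles match, and substitute $0$-rationalizable actions otherwise. The change in total variation is at most $\delta$, so the family is $(\varepsilon+2\delta)$-closed. ∎

## 4. RECOVERING BELIEFS

We can now state the main result.

**THEOREM 1.** *There is a constant $c>0$ with the following property. For all $n\ge2$ and $\delta\in(0,1)$, put $\rho=\delta/(16m)$. There are a game and a number $\varepsilon\ge c\,\delta^2/\log(n/\delta)$ such that, for any two NIDs with at most $n$ blocks and any $(\varepsilon,\rho)$-equilibrium of each, $\delta$-far types have no good action in common.*

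On seeing an action, the observer names any type, in any NID with at most $n$ blocks, for which that action is good in some $(\varepsilon,\rho)$-equilibrium. With probability at least $1-\rho$ the action is also good for the true type, and then the answer is $\delta$-close to the truth.

We develop the game in steps. A first attempt is to pay separately for each order of belief, but this divides the incentive among the orders. A second attempt is to ask for one forecast of the state and the opponents' reports, and to pay its logarithmic score. However, an opponent may randomize over all her nearly optimal reports. The distribution to be forecast then has an enormous support, and the problem worsens with each order.

We make two changes. A report will be a distribution over sampled trees of beliefs, as in probabilistic testing [13]. The score will be the logarithm of an overlap, which lets one forecast do well against a whole cluster of similar reports.

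### 4.1 The Game

Set

$$N=\Big\lceil \frac{32}{\delta^2}\ln\frac{32mQ^2}{\delta}\Big\rceil,\quad \kappa=e^{-N\delta^2/16},\quad M=\ln\frac2{\kappa^2},\quad h=\frac{\delta^2}{64m},\quad \varepsilon=\frac h{2M},\quad d=mn^2 .$$

Then $M=O(\log(n/\delta))$, so $\varepsilon$ has the required size. Also

$$\sqrt\kappa\le\frac{\delta}{32mQ^2},\qquad 2\kappa^2\le\frac h2,\qquad e^{-mNh}=\kappa^{1/4}.\tag{1}$$

Define sets of trees, with a blank symbol $\circ$, by

$$Y^0_\alpha=\{\circ\},\qquad Y^{k+1}_\alpha=\{\circ\}\cup\Big(\Omega\times\prod_{\beta\ne\alpha}(Y^k_\beta)^N\Big).$$

A tree that is not blank has a state at its root and $N$ subtrees for each opponent. Truncation to depth $0$ gives $\circ$. Truncation to depth $k+1$ fixes $\circ$, and otherwise keeps the root and truncates the subtrees to depth $k$.

An action of $\alpha$ is a distribution $r$ on $Y^d_\alpha$ with $r(\circ)\ge\kappa^2$, whose probabilities are multiples of $1/\lceil |Y^d_\alpha|/\kappa^2\rceil$. For every distribution $f$ on $Y^d_\alpha$, some action satisfies

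$$r\ge(1-2\kappa^2)f\quad\text{pointwise}.\tag{2}$$

To find it, round up each entry of $(1-2\kappa^2)f+\kappa^2\mathbf 1_\circ$. The total is at most one, and the remainder goes to $\circ$.

Given a state $\omega$ and distributions $r_{-\alpha}$ for the opponents, let $G(\omega,r_{-\alpha})$ be the distribution of the following tree in $Y^d_\alpha$. Its root is $\omega$. Its subtrees are independent, and those for $\beta$ are drawn from $r_\beta$ and truncated to depth $d-1$. Taking square roots entrywise, put

$$v=\sqrt{G(\omega,r_{-\alpha})}+\kappa\mathbf 1_\circ,\qquad U_\alpha=\frac{\ln\langle\sqrt{r_\alpha},v\rangle-2\ln\kappa}{M}.$$

The inner product lies in $[\kappa^2,2]$, so $U_\alpha\in[0,1]$.

### 4.2 What Good Actions Reveal

We use three standard facts about the overlap $\langle\sqrt r,\sqrt f\rangle$ of two distributions. It multiplies over independent draws. It cannot decrease when the same map is applied to both distributions. Finally, the total variation distance is at most $(1-\langle\sqrt r,\sqrt f\rangle^2)^{1/2}$.

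The first lemma says that the good actions of a type form a small cluster, whatever the opponents do. Its center is a version of the Augustin mean of order $1/2$, and the fixed-point and Jensen arguments are known in that setting [14].

**LEMMA 1.** *Fix any strategies and a type $t$, and take expectations under the resulting conjecture of $t$. There is a distribution $f_t$ such that $z=\sqrt{f_t}$ satisfies*

$$z=\mathbb E\Big[\frac{v}{\langle z,v\rangle}\Big].\tag{3}$$

*Every action $r$ that is good for $t$ has $\langle\sqrt r,z\rangle\ge e^{-h}$, and is within $\delta/8$ of $f_t$ in total variation.*

*Proof.* Let $z$ maximize $F(x)=\mathbb E\ln\langle x,v\rangle$ over nonnegative vectors of Euclidean norm at most one. The maximum is attained, and is finite because $F(\mathbf 1_\circ)=\ln\kappa$. The gradient $g=\mathbb E[v/\langle z,v\rangle]$ is nonnegative and has $\langle g,z\rangle=1$. Optimality gives $\langle g,x\rangle\le1$ for all feasible $x$, and $x=g/\|g\|$ gives $\|g\|\le1$. Hence $g=z$ and $\|z\|=1$, which proves (3).

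By Jensen's inequality and (3),

$$F(\sqrt r)-F(z)\le\ln\mathbb E\frac{\langle \sqrt r,v\rangle}{\langle z,v\rangle}=\ln\langle \sqrt r,z\rangle .$$

By (2), some action achieves at least $F(z)+\frac12\ln(1-2\kappa^2)\ge F(z)-2\kappa^2$. A good action therefore has $F(\sqrt r)\ge F(z)-2\kappa^2-M\varepsilon\ge F(z)-h$. This proves the overlap bound. The total variation distance is at most $\sqrt{2h}\le\delta/8$. ∎

The second lemma says that if an event is very likely under certain profiles, then a good report gives it nearly the full probability of those profiles. Here we use that there are only $Q$ clusters to predict.

**LEMMA 2.** *Fix an $(\varepsilon,\rho)$-equilibrium of a NID with at most $n$ blocks, a type $t$ of $\alpha$, a set $S$ of profiles and an event $E\subseteq Y^d_\alpha$. Suppose that $G(\omega,r_{-\alpha})(E)\ge1-Q\kappa^2$ whenever $(\omega,s)\in S$ and each $r_\beta$ is good for $s_\beta$. Then every action $r$ that is good for $t$ has $r(E)\ge p_t(S)-\delta/4$.*

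*Proof.* Let $z=\sqrt{f_t}$. For $j=(\omega,s)$, let $I_j$ indicate that the profile is $j$ and that all opponents play good actions. Let $\hat v_j$ be the unit vector $\sqrt{G(\omega,(f_{s_\beta})_\beta)}$. When $I_j=1$, Lemma 1 and the facts about overlaps give $\langle\hat v_j,v\rangle\ge e^{-mNh}=\kappa^{1/4}$. Taking the inner product of (3) with $\hat v_j$, we get

$$\mathbb E\Big[\frac{I_j}{\langle z,v\rangle}\Big]\le\kappa^{-1/4}\langle\hat v_j,z\rangle\le\kappa^{-1/4}.$$

Let $z_E$ equal $z$ on $E$ and zero elsewhere. If $j\in S$ and $I_j=1$, the Cauchy–Schwarz inequality gives $\langle z-z_E,v\rangle\le\sqrt Q\kappa+\kappa\le2Q\kappa$. Using (3) again,

$$f_t(E)=\mathbb E\frac{\langle z_E,v\rangle}{\langle z,v\rangle}\ge\sum_{j\in S}\mathbb E\Big[I_j\Big(1-\frac{2Q\kappa}{\langle z,v\rangle}\Big)\Big]\ge p_t(S)-m\rho-2Q^2\kappa^{3/4}.$$

By (1) and the choice of $\rho$, this is at least $p_t(S)-\delta/8$. Passing from $f_t$ to $r$ costs at most another $\delta/8$. ∎

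*Proof of Theorem 1.* Fix the two NIDs and their equilibria. We prove the following claim by induction on $k\le d$.

> For every $(t,t')\in R_0\setminus R_k$ there is an event $E$, depending only on the truncation to depth $k$, such that $r(E)-r'(E)\ge\delta/2$ for all $r$ good for $t$ and all $r'$ good for $t'$.

The case $k=0$ is empty, and the case $k=d$ proves the theorem.

Assume the claim for $k<d$, and let $(t,t')\in R_0\setminus R_{k+1}$. Less than $1-\delta$ of the mass of $p_t$ can be matched to $p_{t'}$ under $R_k$. By the max-flow min-cut theorem there are sets of profiles $S$ and $S'$, with no member of $S$ matching a member of $S'$, such that

$$p_t(S)+p_{t'}(S')>1+\delta.\tag{4}$$

For $j=(\omega,s)\in S$ and $j'=(\omega',s')\in S'$ we define a test $E_{jj'}$ on trees. If $\omega\ne\omega'$, the test is that the root is $\omega$. Otherwise $(s_\beta,s'_\beta)\notin R_k$ for some $\beta$. By induction there are an event of depth $k$ and a number $\tau$ such that good actions of $s_\beta$ give the event probability at least $\tau+\delta/4$, while good actions of $s'_\beta$ give it at most $\tau-\delta/4$. The test is that at least $\tau N$ of the subtrees for $\beta$ lie in this event. Blank trees fail all tests.

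Draw a tree from $G$, with all opponents playing good actions. By Hoeffding's inequality, it fails $E_{jj'}$ with probability at most $e^{-N\delta^2/8}=\kappa^2$ if the profile is $j$. It passes with probability at most $\kappa^2$ if the profile is $j'$. Put

$$E=\bigcup_{j\in S}\ \bigcap_{j'\in S'}E_{jj'} .$$

This event has depth $k+1$. By a union bound, Lemma 2 applies to $t$, $S$ and $E$. It also applies to $t'$, $S'$ and the complement of $E$. Adding the two conclusions and using (4),

$$r(E)+1-r'(E)\ge p_t(S)+p_{t'}(S')-\delta/2>1+\delta/2 .$$

This completes the induction. ∎

Note that the gap $\delta/2$ is restored at every order, and that the depth $d$ plays no part in $\varepsilon$.

The theorem also covers agents with unknown motives. Suppose that each type has an additional private utility in $[0,1]$, and that the observer pays $U_\alpha/\varepsilon$. An exact equilibrium is then an $(\varepsilon,0)$-equilibrium of our game. So payments of size $O(\delta^{-2}\log(n/\delta))$ reveal the beliefs, whatever those private utilities are.

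## 5. LIMITS OF RECOVERY

Could an observer tolerate a larger $\varepsilon$ by running many games, each chosen in light of the earlier ones? The next theorem shows that this gains at most a constant factor.

**THEOREM 2.** *There is a constant $C$ such that, for all large $n$ and all $\delta\in[n^{-1/2},1/4]$, some NID with at most $n$ blocks has two $\delta$-far types with the following property. Every game has a $(C\delta^2/\log n,\,0)$-equilibrium in which they play the same pure action.*

We first describe some constructions that will also be used in Section 7. Start with a *ground* block, in which the state is $0$ and all Mod variables name that block. A new type of agent 1 or 2 is specified by a distribution over pairs $[\omega,x]$, where $x$ is an existing type of the other of these two agents. It models any further agents by the ground block. Each new type gets its own block, in which nobody self-models and the other agents model their opponents by the ground block. Define

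$$\mathrm{pair}(x,y)=\tfrac12[0,x]+\tfrac12[1,y],\qquad \mathrm{mix}(x,y)=\tfrac12[0,x]+\tfrac12[0,y].$$

Let $\delta<1/2$, and write "far" for $\delta$-far. The following hold because in each case half of the mass cannot be matched.

- **(F1)** If $x$ is far from $x'$, or $y$ is far from $y'$, then $\mathrm{pair}(x,y)$ is far from $\mathrm{pair}(x',y')$.
- **(F2)** If $x$ is far from both $x'$ and $y'$, then $\mathrm{mix}(x,y)$ is far from $\mathrm{mix}(x',y')$.

Two far pairs $(x,y)$ and $(x',y')$ of types of one agent can be *merged*, using six new types, into the pair

$$\mathrm{mix}\big(\mathrm{pair}(x,x'),\mathrm{pair}(y,y')\big),\qquad \mathrm{mix}\big(\mathrm{pair}(x,y'),\mathrm{pair}(y,x')\big).\tag{5}$$

These types belong to the same agent as before, and are far by (F1) and (F2). This is the disjunction gadget familiar from hardness proofs for bisimilarity [4].

Finally, fix a game and an agent. Let $\mathrm{val}(q)\in[0,1]$ be her best expected utility against a distribution $q$ of the state and the opponents' actions. We use a telescoping argument that is classical in the study of uniform convexity [15].

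**LEMMA 3.** *Take distributions $q_w$ for $w\in\{0,1\}^H$. For a prefix $u$, let $q_u$ be the average of $q_w$ over the words extending $u$. Then some $u$ of length less than $H$ has*
$$\mathrm{val}(q_{u0})-2\,\mathrm{val}(q_u)+\mathrm{val}(q_{u1})\le2/H .$$

*Proof.* Let $e_i$ be the average of $\mathrm{val}(q_u)$ over prefixes of length $i$. The left side averages to $2(e_{i+1}-e_i)$ over these prefixes. The $H$ averages sum to $2(e_H-e_0)\le2$. ∎

*Proof of Theorem 2.* Put $I=\lfloor1/(3\delta)\rfloor$ and $H=\lfloor\log_2(n/(17I))\rfloor$. Then $I\ge1/(6\delta)$, $1/(2I)>\delta$ and $H\ge\frac12\log_2n-4$.

Let $x_\emptyset$ be the ground type of agent 1. For a bit $b$ and a word $w$ of length less than $H$, let $x_{bw}=[b,x_w]$. By induction, different words of equal length give far types.

For a prefix $u$ of length less than $H$ and $0\le i\le2I$, define a type $y_{u,i}$. It is sure of state $0$, and believes that it faces $x_w$ for a random word $w$ of length $H$. This word begins with $u$, its next bit is $1$ with probability $i/(2I)$, and its remaining bits are uniform. The types $y_{u,i}$ and $y_{u,i+1}$ are far, since only equal words match and the two distributions differ by $1/(2I)$.

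Merge all the pairs $(y_{u,i},y_{u,i+1})$, one after another, into a single far pair. The number of blocks is at most $2^H(2+3I+12I)\le17I\,2^H\le n$.

Now take any game. Let the ground types play a Nash equilibrium of the game at state $0$. In order of construction, let each other type play its first best response in a fixed ordering of the actions, with one exception chosen as follows.

Let $\varphi_i$ be the value of the conjecture of $y_{u,i}$. By Lemma 3, we can choose $u$ so that

$$\frac2H\ge\varphi_0-2\varphi_I+\varphi_{2I}=\sum_{i=1}^{2I-1}\min(i,2I-i)\,(\varphi_{i-1}-2\varphi_i+\varphi_{i+1}).$$

The weights sum to $I^2$. So for some $i$ the second difference is at most $2/(HI^2)\le72\delta^2/H$. The action of $y_{u,i}$ has nonnegative regrets for $y_{u,i-1}$ and $y_{u,i+1}$, and their sum is this second difference. The exception is that $y_{u,i+1}$ copies the action of $y_{u,i}$. We obtain a $(72\delta^2/H,0)$-equilibrium.

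In (5), suppose that $x$ and $y$ play alike, or that $x'$ and $y'$ do. Then the two components of the first mixture play the same actions as the two components of the second, in some order. The merged types therefore face the same distribution and play alike. Applying this to each merge shows that the final two types play the same action. ∎

**COROLLARY 1.** *For large $n$ and $n^{-1/2}\le\delta\le1/4$, consider the values of $\varepsilon$ at which some game gives disjoint sets of good actions to all $\delta$-far types, in all $(\varepsilon,0)$-equilibria of NIDs with at most $n$ blocks. Their supremum lies between two positive constant multiples of $\delta^2/\log n$.*

## 6. COMPUTING A MODEL

The actions in Section 4 are far too long to write down. We now give an efficient procedure. It needs more precise agents, but it does not need them to be in equilibrium. We measure the size of a game as a multi-agent influence diagram, in which an action may be split into many simultaneous decisions.

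**THEOREM 3.** *Given $n\ge2$ and $\delta,\eta\in(0,1)$, one can draw a random game in time polynomial in $n/(\delta\eta)$, and specify an $\varepsilon$ that is inverse polynomial in $n/(\delta\eta)$, with the following property. For every NID with at most $n$ blocks, with probability at least $1-\eta$ over the game, a polynomial-time procedure maps every $\varepsilon$-rationalizable action of every type $t$ to a NID with at most $mn$ blocks and a type in it that is $\delta$-close to $t$.*

The idea is to have the agents run color refinement with hashed labels [18] on their own beliefs. Randomly shifted rounding [17] removes the effect of their errors. They then relay the resulting table to the observed agent.

*Proof.* Put $\ell=mn$, $J=\lceil2Q/\delta\rceil$, $\Lambda=\lceil4\ell^2Q/\eta\rceil$ and $\gamma=1/(8\ell J\Lambda)$. Let $P$ be the least prime above $\max(J,2\ell^3/\eta)$, and let $X=\Omega\times\mathbb F_P^{m-1}$.

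Each agent answers $Z$ questions, listed below, where $Z$ is polynomial. Each question asks for the probability of an event determined by the state and the other agents' answers. Answers are multiples of $\gamma$ in $[0,1]$. The utility is one minus the average squared difference between an answer and the indicator of its event. Put $\varepsilon=\gamma^2/(2Z)$. By changing one answer at a time, we see that each answer in an $\varepsilon$-best response is within $(Z\varepsilon+\gamma^2/4)^{1/2}<\gamma$ of the conjectured probability.

*Labels.* Agent $\alpha$ starts with the label $c_0=\alpha\in\mathbb F_P$. For $0\le k<\ell$ and $x\in X$, she is asked for the probability that the state and her opponents' labels $c_k$ equal $x$. From her answer $a_k(x)$ the game computes

$$b_k(x)=\lfloor Ja_k(x)+\sigma_k\rfloor,\qquad c_{k+1}=\lambda_k(c_k,b_k).$$

The shifts $\sigma_k$ are uniform among the multiples of $1/\Lambda$ in $[0,1)$. The maps $\lambda_k$ are uniform linear forms over $\mathbb F_P$. All are drawn independently, and are announced as part of the game.

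Define ideal values $c_k(t)$ and $b_k(t)$ by the same recursion, replacing $a_k(x)$ by the exact probability $p^k_t(x)$ that $p_t$ gives to $x$ under the ideal labels. Call the draw *lucky* if for all $k$:

1. no number $Jp^k_t(x)+\sigma_k$ is within $J\gamma$ of an integer, and
2. $\lambda_k$ is injective on the set of vectors $(c_k(t),b_k(t))$.

Given the earlier draws, the numbers $p^k_t(x)$ take at most $\ell Q+1\le2\ell Q$ values. Each value rules out at most one shift, because $2J\gamma<1/\Lambda$. Two distinct vectors collide with probability $1/P$. So the draw is unlucky with probability at most $2\ell^2Q/\Lambda+\ell^3/P\le\eta$.

Fix a lucky draw. By induction on $k$, using condition 1 and the accuracy of answers, every $\varepsilon$-rationalizable action of $t$ produces exactly $c_k(t)$ and $b_k(t)$.

*Relaying.* A *fact* is a tuple $(\alpha,k,c,x,b)$. A type $t$ of $\alpha$ *owns* it if $c=c_k(t)$ and $b=b_k(t)(x)$. At round $0$, an agent *holds* the facts given in this way by her own answers. For each fact and each $0\le i<\ell$, she is asked for the probability that some opponent holds the fact at round $i$. She holds it at round $i+1$ if she held it at round $0$ or if this answer exceeds $\gamma$. The rounds only index the questions, and all answers are given at once. Linear forms can be evaluated by chains of partial sums, so the whole diagram has polynomial size.

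Draw an edge from $t$ to $t'$ if $p_t$ gives the type $t'$ probability above $2\gamma$. An answer above $\gamma$ implies a positive conjectured probability, and a conjectured probability above $2\gamma$ forces such an answer. By induction on $i$, an $\varepsilon$-rationalizable action of $t$ holds at round $i$ only facts that some type owns. It also holds all facts owned by types within $i$ edges of $t$. At round $\ell$, this covers all types reachable from $t$.

*Decoding.* Take the facts held at round $\ell$ by the observed action. Find a $k$ such that no two held facts with index $k$ differ only in $b$. Such a $k$ exists. By condition 2, the partitions of the types by $c_0,\dots,c_\ell$ successively refine each other. There are at most $\ell$ types, so two consecutive partitions agree, and at that stage $c_k(t)$ determines $b_k(t)$.

The output types are the pairs $(\alpha,c)$ occurring in held facts with index $k$. There are at most $\ell$ of them, and each gets a block. For such a pair, put $y(x)=b/J$ if $(\alpha,k,c,x,b)$ is held and all labels in $x$ name output types. Put $y(x)=0$ otherwise. The belief of $(\alpha,c)$ is $y$ normalized, or is arbitrary if $y=0$. We return the type named by the observed agent's own label.

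Let $R$ relate each reachable type $t$, of agent $\alpha$, to $(\alpha,c_k(t))$. The belief $p_t$ gives probability at most $2\gamma\ell\le\delta/4$ to profiles containing an unreachable type. Rounding changes each of the at most $Q$ nonzero entries of $p^k_t$ by at most $1/J$, and leaves zeros unchanged. Hence

$$\|y-p^k_t\|_1\le Q/J+\delta/4\le3\delta/4 .$$

Normalizing at most doubles this distance, so the output belief is within $3\delta/4$ of $p^k_t$ in total variation. We can therefore couple it with $p_t$ so that the profiles match under $R$ with probability at least $1-3\delta/4-\delta/4$. Thus $R\subseteq R^+$. ∎

## 7. EQUILIBRIUM AND RATIONALIZABILITY

Theorem 1 tolerates large errors, and Theorem 3 dispenses with equilibrium. We now show that no game, of any size, does both. In an equilibrium each type has one conjecture, and its good actions can be confined to one cluster. Under rationalizability each action may have its own conjecture.

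**THEOREM 4.** *For every $\varepsilon\in(0,1)$ there is a NID with $O(\varepsilon^{-3})$ blocks and two types that are $\delta$-far for all $\delta<1/2$, yet have a common $\varepsilon$-rationalizable action in every game.*

*Proof.* We use the constructions of Section 5, with any $\delta<1/2$. In all conjectures below, ground types play a fixed Nash equilibrium. Call two types *linked in a game* if they have a common $\varepsilon$-rationalizable action there, and *linked* if this holds in every game.

Suppose that $x$ is linked to $x'$ and $y$ to $y'$ in some game. Then $\mathrm{pair}(x,y)$ is linked to $\mathrm{pair}(x',y')$ in that game, since both can best respond to the common actions. The same holds for $\mathrm{mix}$.

A *$k$-chain* is a sequence $x_0,\dots,x_k$ of types of one agent in which consecutive types are linked and $x_0$ is far from $x_k$. We need a $1$-chain. Let $H$ be a power of two between $2/\varepsilon$ and $4/\varepsilon$. The types

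$$x_j=(1-j/H)[0,x_\emptyset]+(j/H)[1,x_\emptyset],\qquad0\le j\le H,$$

form an $H$-chain, because a best response of $x_j$ has regret at most $2/H$ for $x_{j+1}$. It suffices to turn a $k$-chain, for $2\le k\le H$, into a $(k-1)$-chain using $O(Hk)$ new types.

*Skipping a link.* For $1\le i\le H$, apply $\mathrm{pair}$ along a complete binary tree with $H$ leaves, with a type $x$ at leaf $i$ and $x_1$ at all other leaves. Call the result $W_i(x)$, and put $T_i(x)=[0,W_i(x)]$. Each $T_i$ preserves links, and preserves farness by (F1). For fixed $x$ there are at most $2^e+1$ different subtrees of height $e$, so all the $T_i(x)$ together need $O(H)$ types.

We claim that in every game, $T_i(x_0)$ and $T_i(x_2)$ are linked for some $i$. Let $a_0$ be an $\varepsilon$-rationalizable action common to $x_0$ and $x_1$, and let $a_1$ be common to $x_1$ and $x_2$. For $w\in\{0,1\}^H$, put the action $a_{w_i}$ at each leaf $i$. Give each internal node a best response to its left child's action in state $0$ and its right child's action in state $1$, with equal probabilities. Let $a(w)$ be the action at the root. It is $\varepsilon$-rationalizable for $W_i(x_0)$ if $w_i=0$, and for $W_i(x_2)$ if $w_i=1$.

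Apply Lemma 3 to the distributions $q_w$ in which the state is $0$ and the opponent plays $a(w)$. Let $u$ be the resulting prefix, and let $i=|u|+1$. Then $q_{u0}$ comes from a conjecture of $T_i(x_0)$, and $q_{u1}$ from a conjecture of $T_i(x_2)$, both supported on $\varepsilon$-rationalizable actions. A best response to their average $q_u$ has regrets against them that sum to at most $2/H\le\varepsilon$. This proves the claim.

*Removing the dependence on the game.* A *candidate* is a sequence $y_0,y_2,y_3,\dots,y_k$ of types of one agent in which $y_j$ is linked to $y_{j+1}$ for $2\le j<k$, and $y_0$ is far from $y_k$. It *works* in a game if $y_0$ and $y_2$ are linked there. The sequences $y_j=T_i(x_j)$ give $H$ candidates, and in every game one of them works.

Following (5), merge two candidates $y$ and $y'$ by putting

$$z_0=\mathrm{mix}\big(\mathrm{pair}(y_0,y'_0),\mathrm{pair}(y_2,y'_2)\big),\qquad z_j=\mathrm{mix}\big(\mathrm{pair}(y_0,y'_j),\mathrm{pair}(y_j,y'_0)\big)\quad(2\le j\le k).$$

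For $2\le j<k$, the types $z_j$ and $z_{j+1}$ are linked. By (F1), $\mathrm{pair}(y_0,y_0')$ is far from both components of $z_k$, so $z_0$ is far from $z_k$ by (F2). Thus $z$ is a candidate.

If $y'$ works in a game, the components of $z_0$ are linked there to those of $z_2$ in the order written. If $y$ works, they are linked in the opposite order. In either case $z$ works. After $H-1$ merges, each using $3k$ types, we have a candidate that works in every game. It is a $(k-1)$-chain. ∎

By Theorem 1, these same two types are separated in all equilibria of a suitable game, even when the permitted regret is of order $1/\log(1/\varepsilon)$.

## 8. CONCLUSION

We have determined, up to a constant factor, how much rationality is needed for equilibrium play to reveal the beliefs in a NID. For fixed sets of agents and states and $n^{-1/2}\le\delta\le1/4$, the threshold is $\delta^2/\log n$. Below it, one action in one game reveals beliefs of all orders, including conflicting and cyclic ones. Above it, no collection of games is guaranteed to do so. For rationalizable play, inverse-polynomial precision is necessary, and a sufficiently small inverse polynomial allows learning in polynomial time.

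Several questions remain. We do not know whether games of polynomial size can reach the logarithmic threshold, and we have not determined the exact exponent for rationalizable play. Our results also concern only the beliefs in a NID. They do not recover private utilities that differ between blocks, and they do not cover Mod variables that depend on decisions.
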